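\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Search in Mixture Models without Linear Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the search problem of Ray, Neeman, Sanghavi and Shakkottai, one component of a mixture is estimated from noisy moments with the help of a vector that singles it out. Their guarantee needs all component vectors to be linearly independent, and it deteriorates as the second moment matrix becomes ill conditioned.

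We show that neither restriction is inherent. Let the target have weight $\alpha_1$ and distance $\rho$ from the span of the other components, and let the side information have gap $\Delta$. If the first three moments are known to accuracy $\epsilon\le c\alpha_1\rho^2\Delta$, a polynomial-time algorithm finds the target with error $O(\epsilon/(\alpha_1\rho^2))$. The other components may be arbitrarily many, linearly dependent and unidentifiable. Both the error and the noise threshold are optimal up to universal constants. We also find the optimal error when only the vector and two matrices used by Ray et al.\ are available; in the worst case it is of order $\sqrt\epsilon$. The results apply to Gaussian mixtures, latent Dirichlet allocation and mixed linear regression.
\end{abstract}

\section{Introduction}

A mixture model describes unlabelled data pooled from several populations, and often just one of those populations is of interest. Ray, Neeman, Sanghavi and Shakkottai \cite{RNSS} formalized this as the {\bf search problem}: estimate one component, given side information that distinguishes it from the rest. We ask how much the accuracy of such a search has to depend on the components that nobody asked about.

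For example, suppose that we look for the topic ``astronomy'' in a news corpus, starting from the word ``telescope''. The corpus may also contain two nearly identical topics about football, and many topics too rare to be learned. Either feature makes the second moment matrix $A$ nearly singular on its range. The main theorem of \cite{RNSS} then says little. It requires the moment error $\epsilon$ to be below a quarter of the smallest nonzero eigenvalue $\sigma_k(A)$, and its bound contains the factor $\sigma_1(A)^{3/2}/\sigma_k(A)^{5/2}$. Its authors suspected that this factor was not sharp.

{\bf Main contributions:}
We first keep the input of \cite{RNSS}, which includes one slice of the third moment tensor, and find the optimal error for it (Theorem~\ref{thm:one}). For a fixed target weight, distance and gap, the right power of $\sigma_k(A)$ is $-1/2$, and the error never exceeds order $\sqrt\epsilon$.

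Our main result (Theorem~\ref{thm:two}) uses the rest of the third moment to remove the spectrum of $A$ from both the hypothesis and the conclusion, while keeping the error linear in $\epsilon$. The gap of the side information also disappears from the error, and only determines how much noise can be tolerated. Neither algorithm needs to know the number of components. Theorem~\ref{thm:lower} gives matching lower bounds for both.

We then derive sample complexities for three standard models. For Gaussian mixtures, higher moments in the direction of the side information give the rate $\sqrt{d/n}$ even when the target lies in the span of the other components.

\subsection{Related Work}

{\bf Mixture models and method of moments:}
The spectral and tensor methods of \cite{HK,AGHKT} whiten the second moment. Their guarantees assume linear independence and involve negative powers of $\sigma_k(A)$; see the survey \cite{JGKA}. Robust versions of Kruskal's theorem \cite{BCV} permit some dependence, but still constrain every component. Kuleshov et al.\ \cite{KCL} avoid whitening for nonsingular factors, and improve a first estimate by contracting the tensor along estimated dual vectors. Our second algorithm also contracts along a dual vector, but chooses it differently. That two slices of a tensor can be worse conditioned than the whole was shown in \cite{BBV}.

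{\bf Recovering a single component:}
For exact data, it is known that one term of a tensor decomposition can be unique when the others are not \cite{tB}. In chemometrics, rank annihilation isolates one constituent from two matrices \cite{SK}, and our $\rho$ is the length of the ``net analyte signal'' \cite{Lorber}. It also appears in the cancellation bound of \cite[Theorem 3]{RNSS}, together with the smallest nonzero eigenvalue of a matrix formed from the other components.

For Gaussian mixtures, Manole and Ho \cite{MH} give componentwise rates with constants depending on the true mixture, and \cite{NLRH} makes the dependence on the smallest separation and weight explicit. For infinite mixtures, \cite{NLBH} shows that an isolated atom can be estimated only at rate $n^{-\Theta(1/\log\log n)}$. One of our lower bounds uses a device found there: a change in the target is hidden by adjusting remote components so that moments match.

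{\bf Nearly singular pencils:}
The extreme eigenvalue of a noisy, nearly singular matrix pencil has been studied for quantum subspace diagonalization \cite{ELN,Kirby,ZWXL}. We borrow from \cite{ZWXL} the idea of shifting both matrices by multiples of the identity and comparing Rayleigh quotients. Here the quantity to be controlled is the recovered component.

\section{Basic Idea and Algorithm}

This section fixes the model, presents the two algorithms with their guarantees, and states the lower bounds. Throughout, $c$ and $C$ are positive universal constants, and $\|\cdot\|$ is the Euclidean or operator norm.

{\bf Setting:}
The mixture has $k\ge2$ components, with positive weights $\alpha_i$ summing to one and parameter vectors $\mu_i\in\R^d$. Units are chosen so that $\|\mu_i\|\le1$. The number $k$ is unknown and may exceed $d$.

{\bf Search problem:}
The goal is to estimate $\mu_1$ and $\alpha_1$. In place of linear independence we assume only that
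\[
\rho:=\dist\big(\mu_1,\spn\{\mu_2,\dots,\mu_k\}\big)>0 .
\]
Let $u_*$ be the unit vector along the part of $\mu_1$ orthogonal to this span. Thus $\inr{u_*}{\mu_1}=\rho$, and $\inr{u_*}{\mu_i}=0$ for $i\ne1$. Neither $\rho$ nor $u_*$ is known.

{\bf Side information:}
We are given a vector $v$ such that the numbers $t_i=\inr{\mu_i}{v}$ lie in $[-1,1]$ and, for an unknown $\Delta\in(0,1]$,
\[
t_1\ge t_i+\Delta\qquad\text{for all }i\neq1 .
\]
The condition in \cite{RNSS} is $t_1\ge(1+\delta)t_i$. For $t_1>0$ and $\delta\le1$ it implies ours with $\Delta=\delta t_1/2$. Some scale has to be fixed, because shrinking $v$ preserves $\delta$ while sending the matrix $B$ below to zero. In comparisons we take $t_1$ of order one, so that $\Delta$ plays the role of $\delta$.

\subsection{General Procedure}

Following \cite{RNSS}, put
\[
m=\sum_i\alpha_i\mu_i,\qquad A=\sum_i\alpha_i\mu_i\mu_i^T,\qquad B=\sum_i\alpha_it_i\mu_i\mu_i^T .
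\]
We are given a number $\epsilon>0$, a vector $\hat m$ and symmetric matrices $\hat A,\hat B$ with
\begin{equation}\label{eq:noise}
\max\{\|\hat m-m\|,\ \|\hat A-A\|,\ \|\hat B-B\|\}\le\epsilon .
\end{equation}
Let $\sigma$ be the smallest nonzero eigenvalue of $A$; under linear independence, $\sigma=\sigma_k(A)$. Since $u_*$ lies in the range of $A$,
\begin{equation}\label{eq:sigma}
\sigma\le u_*^TAu_*=\alpha_1\rho^2 .
\end{equation}
The left side can be arbitrarily smaller than the right.

Both algorithms are built around the \emph{separator}
\[
y_*=\frac{u_*}{\sqrt{\alpha_1}\,\rho},
\]
which satisfies $\sqrt{\alpha_1}\inr{y_*}{\mu_1}=1$ and annihilates the other components. When $\sigma$ is small, $y_*$ itself need not be estimable. We only need a vector that acts on the components in nearly the same way.

\subsubsection{The Shifted Whitening Method}

\begin{algorithm}[ht]
\caption{The shifted whitening method.}\label{alg:one}
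\begin{algorithmic}[1]
\Require $\hat m,\hat A,\hat B,\epsilon$
\Ensure $\hat\mu_1,\hat\alpha_1$
\State set $S=\hat A+2\epsilon I$ and $Q=\hat B-5\epsilon I$
\State find $y$ maximizing $y^TQy$ subject to $y^TSy=1$
\State set $\hat\mu_1$ to the projection of $\hat Ay/\inr{\hat m}{y}$ on the unit ball (or to $0$ if $\inr{\hat m}{y}=0$)
\State set $\hat\alpha_1=\inr{\hat m}{y}^2$
\end{algorithmic}
\end{algorithm}

The matrix $S$ is positive definite, so line 2 is one generalized eigenvector computation.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:noise}, and let
\begin{equation}\label{eq:E}
\cE=\frac{\epsilon}{\alpha_1\rho\,\Delta\sqrt{\sigma+\epsilon/\Delta}} .
\end{equation}
The output of Algorithm~\ref{alg:one} satisfies $\|\hat\mu_1-\mu_1\|\le C\min\{1,\cE\}$. If $\cE\le c$, then also $|\hat\alpha_1-\alpha_1|\le C\alpha_1\cE$.
\end{theorem}

By \eqref{eq:sigma},
\[
\cE\le\min\Big\{\frac{\epsilon}{\sqrt{\alpha_1}\,\Delta\,\sigma},\ \frac{\sqrt{\epsilon/\Delta}}{\alpha_1\rho}\Big\}.
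\]
The bound on $\|\hat\mu_1-\mu_1\|$ in \cite[Theorem 1]{RNSS} is a sum of two terms, one of which is
\begin{equation}\label{eq:old}
\frac{C\epsilon\,\sigma_1(A)^{3/2}}{\sqrt{\alpha_1}\,\delta\,\sigma_k(A)^{5/2}} .
\end{equation}
Our first estimate of $\cE$ is smaller than this term by the factor $(\sigma_1(A)/\sigma_k(A))^{3/2}$. The second does not involve the spectrum, and remains useful when $\epsilon$ is far above $\sigma$.

Theorem~\ref{thm:one} is proved in Appendix~\ref{app:one}. The noiseless case already shows why dependencies among the other components do no harm.

\begin{lemma}
If $y$ maximizes $y^TBy$ subject to $y^TAy=1$, then $Ay/\inr{m}{y}=\mu_1$ and $\inr{m}{y}^2=\alpha_1$.
\end{lemma}
\begin{proof}
For feasible $y$ we have $t_1-y^TBy=\sum_{i\ge2}\alpha_i(t_1-t_i)\inr{\mu_i}{y}^2\ge0$, with equality at $y_*$. Hence a maximizer is orthogonal to $\mu_2,\dots,\mu_k$, and $\sqrt{\alpha_1}\inr{\mu_1}{y}=\pm1$. It follows that $Ay=\pm\sqrt{\alpha_1}\mu_1$ and $\inr{m}{y}=\pm\sqrt{\alpha_1}$, with the same sign.
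\end{proof}

As in \cite{RNSS}, the pair $(A,B)$ yields $\sqrt{\alpha_1}\mu_1$, and $m$ fixes the scale. With noise, the shifts act as a penalty on $\|y\|^2$. They keep $y$ short, so the noise is not amplified.

\subsubsection{The Equalization Method}

Write the third moment as a symmetric bilinear map with values in $\R^d$:
\[
T(f,g)=\sum_i\alpha_i\inr{\mu_i}{f}\inr{\mu_i}{g}\,\mu_i .
\]
The matrix $B$ is the slice $T(v,\cdot)$. In the models of Section~\ref{sec:models}, the formula that estimates $B$ for one $v$ estimates every slice. Suppose then that we also have a symmetric bilinear map $\hat T$ with
\begin{equation}\label{eq:noiseT}
\|\hat T(u_*,\cdot)-T(u_*,\cdot)\|\le\epsilon .
\end{equation}
Accuracy is required only on this one slice, which is fixed but unknown. For $x\in\R^d$ define
\[
\hat\Phi_x(f,g)=\hat T(f,g)-(f^T\hat Ag)\,x ,
\]
and define $\Phi_x$ in the same way from $T$ and $A$.

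\begin{algorithm}[ht]
\caption{The equalization method.}\label{alg:two}
\begin{algorithmic}[1]
\Require $\hat A,\hat B,\hat T$ and $\epsilon<1$
\Ensure $\hat\mu_1,\hat\alpha_1$
\State compute $S$ and $y$ as in Algorithm~\ref{alg:one}; set $x_0=0$ and $J=\lceil\log_2(1/\epsilon)\rceil$
\For{$j=0,\dots,J-1$}
\State set $K_j=\{z:\ z^T(S+2^j\epsilon I)z\le1/64\}$ and $\omega_j(f)=\max_{z\in K_j}\|\hat\Phi_{x_j}(f,z)\|$
\State find $f_j$ minimizing $\omega_j$ over $y+K_j$, up to additive error $2^{-j}/8$
\State set $x_{j+1}$ to the projection of $x_j+\hat\Phi_{x_j}(f_j,y)$ on $\{x:\|x\|\le1,\ \|x-x_j\|\le2^{-j}\}$
\EndFor
\State set $\hat\mu_1=x_J$ and $\hat\alpha_1=\inf\{f^TSf+\epsilon\|f\|^3:\ \inr{f}{\hat\mu_1}=1\}$
\end{algorithmic}
\end{algorithm}

Since $K_j$ is a centered ellipsoid, $\omega_j(f)$ is the operator norm of a matrix that depends linearly on $f$. Line 4 is therefore a semidefinite program with $O(d)$ variables and matrices of order $O(d)$. The last line is also a convex program, and the algorithm runs in polynomial time.

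\begin{theorem}\label{thm:two}
Assume \eqref{eq:noise}, \eqref{eq:noiseT} and $\epsilon\le c\,\alpha_1\rho^2\Delta$. The output of Algorithm~\ref{alg:two} satisfies
\[
\|\hat\mu_1-\mu_1\|\le\frac{C\epsilon}{\alpha_1\rho^2}.
\]
If moreover $\epsilon\le c\,\alpha_1\rho^3$, then $|\hat\alpha_1-\alpha_1|\le C\epsilon/\rho^3$.
\end{theorem}

The theorem involves neither $k$, nor $d$, nor the other weights, nor any eigenvalue of $A$. The extra condition for $\hat\alpha_1$ only says that the claimed error is small compared with $\alpha_1$. The proof, in Appendix~\ref{app:two}, rests on the following identity.

\begin{lemma}\label{lem:identity}
For all $g$ and $x$, we have $\Phi_x(y_*,g)=\Phi_x(g,y_*)=\sqrt{\alpha_1}\inr{\mu_1}{g}\,(\mu_1-x)$.
\end{lemma}
\begin{proof}
Expand $\Phi_x(f,g)=\sum_i\alpha_i\inr{\mu_i}{f}\inr{\mu_i}{g}(\mu_i-x)$. For $f=y_*$ only the term $i=1$ remains.
\end{proof}

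So one exact separator, in either argument, removes all the other components. The algorithm has no exact separator, but the set $y+K_j$ contains a multiple $y_\circ$ of $y_*$, and the analysis uses it twice. Placed in the first argument, it shows that $\omega_j$ has a small minimum. Hence $\hat\Phi_{x_j}(f_j,g)$ is nearly the same for all $g\in y+K_j$. Placed in the second argument, it shows that this common value is close to $\mu_1-x_j$.

Each round halves the error, for as long as $y+K_j$ is large enough to contain $y_\circ$. We do not know when that stops being true. The limit on the step length ensures that the later rounds cost only a constant factor.

\subsection{Lower Bounds}

Fix $\alpha,\rho,\Delta\in(0,c]$ and $0<\sigma\le\alpha\rho^2$. Consider mixtures of linearly independent vectors in the unit ball of $\R^{12}$, together with a unit vector $v$, such that
\begin{equation}\label{eq:class}
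\alpha_1\ge\alpha,\qquad \dist(\mu_1,\spn\{\mu_i\}_{i\ge2})\ge\rho,\qquad t_1-\max_{i\ge2}t_i\ge\Delta,\qquad\sigma_k(A)\ge\sigma .
\end{equation}
The \emph{worst-case error} of an estimator is its largest error over these mixtures and over all moment estimates of accuracy $\epsilon$. The estimator may know $v$, $k$, $\epsilon$ and the four parameters, and may use unlimited computation.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, and define $\cE$ by \eqref{eq:E} with $\alpha$ in place of $\alpha_1$.
\begin{enumerate}
\item[(a)] Every estimator based on $(\hat m,\hat A,\hat B)$ has worst-case error at least $c\min\{1,\cE\}$ for $\mu_1$, and at least $c\alpha\min\{1,\cE\}$ for $\alpha_1$.
\end{enumerate}
Suppose that the estimator also receives all of $T$, with error at most $\epsilon$ in Frobenius norm.
\begin{enumerate}
\item[(b)] Its worst-case error for $\mu_1$ is at least $c\min\{1,\epsilon/(\alpha\rho^2)\}$.
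\item[(c)] If $\epsilon\ge C\alpha\rho^2\Delta$, its worst-case error for $\mu_1$ is at least $1/4$.
\item[(d)] If $\Delta\le\rho$, its worst-case error for $\alpha_1$ is at least $c\min\{\alpha,\epsilon/\rho^3\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that Theorem~\ref{thm:one} is sharp jointly in all five parameters. Parts (b) and (c) do the same for the error in $\mu_1$ and the noise threshold of Theorem~\ref{thm:two}. They hold even when $\sigma=\alpha\rho^2$. Thus, given the third moment, assuming that the other components are independent and well conditioned does not improve the worst-case error for $\mu_1$.

\section{Specific Models}\label{sec:models}

We now take $n$ independent samples and a fixed unit vector $v$. For each model we give estimators and a value $\epsilon_n$ such that \eqref{eq:noise} and \eqref{eq:noiseT} hold with probability at least $0.99$; Appendix~\ref{app:samples} verifies this. The moment identities are those of \cite{HK,AGHKT} and \cite[Appendix C]{RNSS}. Ways of obtaining $v$ from labelled samples or words are described in \cite[Section 3]{RNSS}. A subscript on $C$ lists the parameters it depends on.

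\subsection{Gaussian Mixture Model with Spherical Covariance}

{\bf The model:} $X\sim\sum_i\alpha_i\mathcal N(\mu_i,\tau^2I)$, with $\tau$ known.

{\bf Moments:} Let $\hat m$, $\hat A$ and $\hat T(u,\cdot)$ be the sample averages of
\[
X,\qquad XX^T-\tau^2I,\qquad \inr{X}{u}(XX^T-\tau^2I)-\tau^2(Xu^T+uX^T),
\]
and let $\hat B=\hat T(v,\cdot)$, here and in the next two models. For $n\ge\max\{d,3\}$ we may take $\epsilon_n=C_\tau\sqrt{d/n}\,\log^4n$.

{\bf Remarks:} When $\rho=0$, three exact moments need not determine $\mu_1$ (see Appendix~\ref{app:lowerT}). However, the proof of Theorem~\ref{thm:two} allows the separator to be a polynomial in $\inr{\mu}{v}$. Given a bound on the number of components, the side information alone then suffices.

\begin{corollary}\label{cor:free}
Suppose that the Gaussian mixture has at most $k$ components, with $k$ known, and drop the assumption $\rho>0$. If $n\ge C_{k,\tau}\,d/(\alpha_1^2\Delta^{4k-2})$, a polynomial-time estimator satisfies, with probability at least $0.99$,
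\[
\|\hat\mu_1-\mu_1\|\le\frac{C_{k,\tau}}{\alpha_1\Delta^{2k-2}}\sqrt{\frac dn}.
\]
\end{corollary}

This bound is uniform over the positions and weights of the other components. By contrast, the minimax rate for the whole mixing distribution in Wasserstein distance is $(d/n)^{1/4}+n^{-1/(4k-2)}$ for $n\ge d$ \cite{DWYZ}.

\subsection{Latent Dirichlet Allocation}

{\bf The model:} The $\mu_i$ are distributions on $d$ words. A document has topic proportions $\theta\sim\mathrm{Dirichlet}(\alpha_0\alpha_1,\dots,\alpha_0\alpha_k)$, with $\alpha_0$ known, and at least three words drawn independently from $\sum_i\theta_i\mu_i$.

{\bf Moments:} Let $X_1,X_2,X_3$ be the indicator vectors of the first three words, let $P_r=\E[X_1\otimes\dots\otimes X_r]$, and let $\Sym$ denote averaging over permutations of indices. Then $m=P_1$, $A=(\alpha_0+1)P_2-\alpha_0P_1^{\otimes2}$, and
\[
T=\frac{(\alpha_0+1)(\alpha_0+2)}2P_3-\frac{3\alpha_0(\alpha_0+1)}2\Sym(P_2\otimes P_1)+\alpha_0^2P_1^{\otimes3}.
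\]
Replace each $P_r$ by its symmetrized sample average. We may take $\epsilon_n=C(1+\alpha_0)^2/\sqrt n$.

\subsection{Mixed Regression}

{\bf The model:} We observe $X\sim\mathcal N(0,I)$ and $Y=\inr{X}{\mu_i}+\xi$. The index $i$ has law $(\alpha_i)$, the noise is $\xi\sim\mathcal N(0,\tau^2)$, and $X,i,\xi$ are independent.

{\bf Moments:} Let $\hat m$, $\hat A$ and $\hat T(u,\cdot)$ be the sample averages of
\[
YX,\qquad\tfrac12Y^2(XX^T-I),\qquad\tfrac16Y^3\big[\inr{X}{u}(XX^T-I)-Xu^T-uX^T\big].
\]
For $n\ge\max\{d,3\}$ we may again take $\epsilon_n=C_\tau\sqrt{d/n}\,\log^4n$.

\subsection{Comparison}

Substituting $\epsilon_n$ into Theorem~\ref{thm:two}, error $\gamma\le1$ in $\mu_1$ is reached with a sample size of order
\[
\frac{d}{\alpha_1^2\rho^4\min\{\gamma,\Delta\}^2}
\]
for Gaussian mixtures and mixed regression, up to logarithms and a factor depending on $\tau$. For latent Dirichlet allocation, $(1+\alpha_0)^4$ replaces $d$ and there is no logarithm. The linear dependence on $d$ is that of \cite{RNSS}: although Algorithm~\ref{alg:two} reads the whole tensor, only two fixed slices have to concentrate.

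The table compares the deterministic guarantees when $\alpha_1$, $\rho$ and $\Delta$ are of order one.

\begin{center}
\begin{tabular}{llll}
\toprule
Result & Third moment used & Other components & Bound for $\mu_1$\\
\midrule
\cite[Theorem 1]{RNSS}, term \eqref{eq:old} & one slice & independent, $\sigma>4\epsilon$ & $\epsilon\,\sigma^{-5/2}$\\
Theorem~\ref{thm:one} (optimal) & one slice & may be dependent & $\min\{\epsilon\,\sigma^{-1/2},\sqrt\epsilon\}$\\
Theorem~\ref{thm:two} (optimal) & all slices & may be dependent & $\epsilon$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and Discussion}

Given three moments, the difficulty of the search problem is described by two numbers. The quantity $\alpha_1\rho^2\Delta$ is the noise level up to which the target can be found, and $\alpha_1\rho^2$ determines how accurately it can then be estimated.

Our optimality statements concern worst-case errors in the moments. We have not shown that the sample sizes in Section~\ref{sec:models} are optimal among all estimators, and the weight bound in Theorem~\ref{thm:two} is shown to be sharp only for $\Delta\le\rho$. We have not optimized constants or run experiments. Unknown unequal Gaussian variances and the subspace clustering model of \cite{RNSS} are not treated here.

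\begin{thebibliography}{99}\small

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem{BBV} C.~Beltr\'an, P.~Breiding, and N.~Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019.

\bibitem{BCV} A.~Bhaskara, M.~Charikar, and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{COLT}, 2014.

\bibitem{Capon} J.~Capon. High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE}, 57, 1969.

\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

\bibitem{ELN} E.~N. Epperly, L.~Lin, and Y.~Nakatsukasa. A theory of quantum subspace diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.

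\bibitem{GW} G.~H. Golub and J.~H. Welsch. Calculation of Gauss quadrature rules. \emph{Math. Comp.}, 23, 1969.

\bibitem{HK} D.~Hsu and S.~M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In \emph{ITCS}, 2013.

\bibitem{JGKA} M.~Janzamin, R.~Ge, J.~Kossaifi, and A.~Anandkumar. Spectral learning on matrices and tensors. arXiv:2004.07984.

\bibitem{Kirby} W.~Kirby. Analysis of quantum Krylov algorithms with errors. arXiv:2401.01246, 2024.

\bibitem{KCL} V.~Kuleshov, A.~T. Chaganty, and P.~Liang. Tensor factorization via matrix factorization. In \emph{AISTATS}, 2015.

\bibitem{Lorber} A.~Lorber. Error propagation and figures of merit for quantification by solving matrix equations. \emph{Anal. Chem.}, 58, 1986.

\bibitem{MH} T.~Manole and N.~Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. In \emph{ICML}, 2022.

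\bibitem{NLRH} H.~Nguyen, D.~Le, A.~Rinaldo, and N.~Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

\bibitem{NLBH} T.~Nguyen, D.~Le, N.~Bariletto, and N.~Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478, 2026.

\bibitem{RNSS} A.~Ray, J.~Neeman, S.~Sanghavi, and S.~Shakkottai. The search problem in mixture models. arXiv:1610.00843, 2016.

\bibitem{SK} E.~Sanchez and B.~R. Kowalski. Generalized rank annihilation factor analysis. \emph{Anal. Chem.}, 58, 1986.

\bibitem{tB} J.~M.~F. ten Berge. Partial uniqueness in CANDECOMP/PARAFAC. \emph{J. Chemometrics}, 18, 2004.

\bibitem{Tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016.

\bibitem{ZWXL} Z.~Zhang, A.~Wang, X.~Xu, and Y.~Li. Measurement-efficient quantum Krylov subspace diagonalisation. \emph{Quantum}, 8, 2024.

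\end{thebibliography}

\appendix

\section{Finite-sample Analysis of the Shifted Whitening Method}\label{app:one}

For Corollary~\ref{cor:free} we need a slightly more general setting. Attach to each component a vector $\phi_i\in\R^p$ with $\|\phi_i\|\le1$, and let
\begin{equation}\label{eq:features}
A=\sum_i\alpha_i\phi_i\phi_i^T,\qquad B=\sum_i\alpha_it_i\phi_i\phi_i^T,\qquad T(f,g)=\sum_i\alpha_i\inr{\phi_i}{f}\inr{\phi_i}{g}\mu_i .
\end{equation}
Define $\rho,u_*,y_*,\sigma$ from the $\phi_i$. The main text is the case $\phi_i=\mu_i$. Put
\[
L=\|y_*\|=\frac1{\sqrt{\alpha_1}\rho}\ge1,\qquad\kappa=\frac{\epsilon L^2}{\Delta},\qquad\psi(g)=\sqrt{\alpha_1}\inr{\phi_1}{g}.
\]
For the vector $y$ of Algorithm~\ref{alg:one}, put
\[
a=\psi(y),\qquad\ell=\Big(\sum_{i\ge2}\alpha_i\inr{\phi_i}{y}^2\Big)^{1/2}.
\]
We will use repeatedly that $\epsilon L^2\le\kappa$ and
\begin{equation}\label{eq:S}
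A+\epsilon I\preceq S\preceq A+3\epsilon I .
\end{equation}

\begin{lemma}\label{lem:sep}
If $\|\hat A-A\|\le\epsilon$ and $\|\hat B-B\|\le\epsilon$, then
\[
\|y\|\le3L,\qquad\ell^2\le9\kappa,\qquad1-36\kappa\le a^2\le1 .
\]
If also $\kappa\le1/18$, then $\ell\le54\,\epsilon L/(\Delta\sqrt\sigma)$.
\end{lemma}

\begin{proof}
Write $t_1S-Q=Z+F$, where
\[
Z=\sum_{i\ge2}\alpha_i(t_1-t_i)\phi_i\phi_i^T,\qquad F=t_1(\hat A-A)-(\hat B-B)+(2t_1+5)\epsilon I .
\]
Since $|t_1|\le1$, we have $\epsilon I\preceq F\preceq9\epsilon I$. The vector $y$ minimizes the quotient $g^T(Z+F)g/g^TSg$; call the minimum $\theta$. Now $Zy_*=0$ and $y_*^TSy_*\ge y_*^TAy_*=1$, so
\[
\Delta\ell^2+\epsilon\|y\|^2\le\theta\le9\epsilon L^2 .
\]
This gives the first two bounds. The third follows from $1=a^2+\ell^2+y^T(S-A)y$, because $0\le y^T(S-A)y\le27\epsilon L^2$.

For the last claim, note that $\theta\le9\kappa\Delta\le\Delta/2$. Let $P$ be the orthogonal projection on the range of $A$, and let $w=Py-ay_*$. Then $w$ lies in this range, $\inr{w}{\phi_1}=0$, and $\inr{w}{\phi_i}=\inr{y}{\phi_i}$ for $i\ge2$. Therefore
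\[
\sigma\|w\|^2\le w^TAw=\ell^2,\qquad w^TAy=\ell^2,\qquad w^TZy\ge\Delta\ell^2 .
\]
Multiplying the eigenvector equation $(Z+F)y=\theta Sy$ by $w^T$ gives
\[
(\Delta-\theta)\ell^2\le w^T\big(\theta(S-A)-F\big)y .
\]
Both $\theta(S-A)$ and $F$ lie between $0$ and $9\epsilon I$, so their difference has norm at most $9\epsilon$. Thus $\Delta\ell^2/2\le9\epsilon\cdot(\ell/\sqrt\sigma)\cdot3L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Here $\phi_i=\mu_i$. Since $\|\hat\mu_1-\mu_1\|\le2$ always, we may assume that $\cE\le c$. By \eqref{eq:sigma}, $\sigma+\epsilon/\Delta\le\alpha_1\rho^2(1+\kappa)$, so
\[
\cE=\frac{\kappa\rho}{\sqrt{\sigma+\epsilon/\Delta}}\ge\frac{\kappa}{\sqrt{1+\kappa}} .
\]
Hence $\kappa\le2\cE\le1/18$. The two bounds on $\ell$ in Lemma~\ref{lem:sep} give
\[
\ell\le\frac{54\,\epsilon L}{\Delta\sqrt{\max\{\sigma,\epsilon/\Delta\}}}\le54\sqrt2\,\sqrt{\alpha_1}\,\cE .
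\]
Also $\epsilon L=\sqrt{\alpha_1}\,\cE\,\Delta\sqrt{\sigma+\epsilon/\Delta}\le2\sqrt{\alpha_1}\,\cE$.

By Cauchy--Schwarz, $\sum_{i\ge2}\alpha_i|\inr{\mu_i}{y}|\le\ell$. Consequently
\[
\hat Ay=a\sqrt{\alpha_1}\,\mu_1+r,\qquad\inr{\hat m}{y}=a\sqrt{\alpha_1}+r',\qquad\|r\|,|r'|\le\ell+3\epsilon L\le C\sqrt{\alpha_1}\,\cE .
\]
For $c$ small enough, $|\inr{\hat m}{y}|\ge\sqrt{\alpha_1}/2$, and so
\[
\Big\|\frac{\hat Ay}{\inr{\hat m}{y}}-\mu_1\Big\|=\frac{\|r-r'\mu_1\|}{|\inr{\hat m}{y}|}\le C\cE .
\]
Projection on the unit ball does not increase the distance to $\mu_1$. Finally,
\[
|\hat\alpha_1-\alpha_1|\le36\kappa\alpha_1+2\sqrt{\alpha_1}|r'|+|r'|^2\le C\alpha_1\cE .
\]
This completes the proof. \qed

\section{Finite-sample Analysis of the Equalization Method}\label{app:two}

We keep the setting \eqref{eq:features} and the notation of Appendix~\ref{app:one}. Assume $\|\hat A-A\|\le\epsilon$, $\|\hat B-B\|\le\epsilon$, condition \eqref{eq:noiseT}, and $\kappa\le2^{-13}$. The last assumption is the noise threshold of Theorem~\ref{thm:two}.

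Let $y_\circ=ay_*$. The proof of Lemma~\ref{lem:identity} gives $\Phi_x(y_\circ,g)=a\psi(g)(\mu_1-x)$. The vector $y_\circ$ is a multiple of $u_*$ of length at most $L$. Hence, for all $g$ and all $\|x\|\le1$,
\begin{equation}\label{eq:key}
\big\|\hat\Phi_x(y_\circ,g)-a\psi(g)(\mu_1-x)\big\|\le2\epsilon L\|g\| .
\end{equation}
This is the only place where the accuracy of $\hat T$ is used.

\begin{lemma}\label{lem:step}
If $2^j\epsilon L^2\le2^{-11}$ and $\|x_j-\mu_1\|\le2^{-j}$, then $\|x_{j+1}-\mu_1\|\le2^{-j-1}$.
\end{lemma}

\begin{proof}
Write $x,f,K,\omega$ for $x_j,f_j,K_j,\omega_j$. Put $h=2^{-j}$, $\lambda=2^j\epsilon$ and $M=1/(8\sqrt\lambda)$. Then $L\le M/4$ and $\epsilon M^2=h/64$, so
\begin{equation}\label{eq:LM}
2\epsilon LM\le h/128 .
\end{equation}
By \eqref{eq:S}, $z^T(S+\lambda I)z\ge\psi(z)^2+\lambda\|z\|^2$. Thus
\begin{equation}\label{eq:K}
|\psi(z)|\le1/8\quad\text{and}\quad\|z\|\le M\qquad\text{for all }z\in K .
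\end{equation}

{\bf Step 1: $y_\circ$ is feasible.}
Let $z_\circ=y-y_\circ$. Then $\psi(z_\circ)=0$, $z_\circ^TAz_\circ=\ell^2$ and $\|z_\circ\|\le4L$. By Lemma~\ref{lem:sep} and \eqref{eq:S},
\[
z_\circ^T(S+\lambda I)z_\circ\le9\kappa+16(3\epsilon+\lambda)L^2\le57\kappa+2^{-7}\le1/64 .
\]
So $z_\circ\in K$. Since $K=-K$, also $y_\circ\in y+K$.

{\bf Step 2: $y_\circ$ in the first argument.}
By \eqref{eq:key}, \eqref{eq:LM} and \eqref{eq:K}, $\omega(y_\circ)\le h/8+h/128$. As $f$ is a minimizer up to $h/8$, and $z_\circ\in K$,
\begin{equation}\label{eq:first}
\|\hat\Phi_x(f,z_\circ)\|\le\omega(f)\le\frac h4+\frac h{128}.
\end{equation}

{\bf Step 3: $y_\circ$ in the second argument.}
Since $f-y\in K$, we have $\|f\|\le3L+M\le2M$ and
\[
|a\psi(f)-1|\le|a^2-1|+\frac18\le\frac1{128}+\frac18 .
\]
Using the symmetry of $\hat\Phi_x$, and \eqref{eq:key} with $g=f$,
\begin{equation}\label{eq:second}
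\|\hat\Phi_x(f,y_\circ)-(\mu_1-x)\|\le\frac h8+\frac h{128}+\frac h{64}.
\end{equation}

Since $y=y_\circ+z_\circ$, adding \eqref{eq:first} and \eqref{eq:second} gives $\|x+\hat\Phi_x(f,y)-\mu_1\|\le13h/32<h/2$. The set on which line 5 projects is closed, convex and contains $\mu_1$. The projection therefore preserves this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

{\bf The parameter vector.}
Let $j_*$ be the first index $j\in\{0,\dots,J\}$ such that $j=J$ or $2^j\epsilon L^2>2^{-11}$. In either case $2^{-j_*}\le2^{11}\epsilon L^2$, because $2^{-J}\le\epsilon$ and $L\ge1$. We have $\|x_0-\mu_1\|\le1$, so Lemma~\ref{lem:step} and induction give $\|x_{j_*}-\mu_1\|\le2^{-j_*}$. The remaining steps have total length at most $\sum_{j\ge j_*}2^{-j}=2\cdot2^{-j_*}$. Hence
\begin{equation}\label{eq:final}
\|\hat\mu_1-\mu_1\|\le3\cdot2^{11}\,\epsilon L^2=\frac{C_0\,\epsilon}{\alpha_1\rho^2},\qquad C_0=3\cdot2^{11}.
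\end{equation}
This holds in the general setting \eqref{eq:features}.

{\bf The weight.}
Now let $\phi_i=\mu_i$. The estimator $\hat\alpha_1$ is Capon's minimum variance formula \cite{Capon} with a cubic penalty added. Put $\eta=\|\hat\mu_1-\mu_1\|$. By \eqref{eq:final}, $\alpha_1\eta\le C_0\epsilon/\rho^2$, and $\eta\le\rho/2$ when $\epsilon\le c\alpha_1\rho^3$.

For the upper bound take $f=u_*/\inr{u_*}{\hat\mu_1}$, whose denominator is at least $\rho-\eta\ge\rho/2$. Using \eqref{eq:S} and $(1-s)^{-2}\le1+6s$ on $[0,1/2]$,
\[
\hat\alpha_1\le\frac{\alpha_1\rho^2+3\epsilon}{(\rho-\eta)^2}+\frac{8\epsilon}{\rho^3}\le\alpha_1+\frac{6\alpha_1\eta}{\rho}+\frac{20\epsilon}{\rho^3}\le\alpha_1+\frac{C\epsilon}{\rho^3}.
\]
For the lower bound, every feasible $f$ has $\inr{f}{\mu_1}^2\ge2\inr{f}{\mu_1}-1\ge1-2\eta\|f\|$. With $s=\rho\|f\|$, this gives
\[
f^TSf+\epsilon\|f\|^3\ge\alpha_1-2\alpha_1\eta\|f\|+\epsilon\|f\|^3\ge\alpha_1+\frac{\epsilon}{\rho^3}(s^3-2C_0s).
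\]
The function $s^3-2C_0s$ is bounded below on $[0,\infty)$, which completes the proof. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

In each part we construct two mixtures with the same $v$ and $k$ whose relevant moments differ by at most $\epsilon$. The exact moments of the first are then a valid input for both. On one of them, any estimator errs by at least half the distance between the two targets.

It is enough to satisfy \eqref{eq:class} up to a universal factor $c_1\le1$. Indeed, we can run the construction with $\alpha/c_1,\rho/c_1,\Delta/c_1,\sigma/c_1$. This preserves the conditions $\sigma\le\alpha\rho^2$ and $\Delta\le\rho$, and changes the claimed bounds only by constants. Unused coordinates of $\R^{12}$ are set to zero, and all $O(\cdot)$ constants are universal.

\subsection{One Slice: Part (a)}

Put
\[
\epsilon'=\min\{\epsilon/\Delta,\ \alpha\rho^2\},\qquad s=\sqrt{\sigma+\epsilon'}\le\sqrt{2\alpha}\,\rho,\qquad\beta=\frac{1-\alpha}4,\qquad\gamma=\sqrt{\alpha/\beta}.
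\]
Define the following matrices and column vectors in dimension five:
\begin{align*}
H&=-\tfrac1{10}\diag(0,1,2,3,4),& D&=\diag(\sqrt\alpha\rho,s,s,s,s),\\
q&=(\sqrt\alpha,\sqrt\beta,\sqrt\beta,\sqrt\beta,\sqrt\beta),& b&=\tfrac12\sqrt\beta\,(0,1,0,0,1),\\
\xi&=(1,0,-3\gamma,2\gamma,0),&\zeta&=(0,1,-3,3,-1).
\end{align*}
Direct computation shows that $\xi$ and $\zeta$ are both orthogonal to $q$, $Hq$ and $b$. Let $G$ be the $8\times5$ matrix whose rows are $(Hq)^T$, $b^T$, the five rows of $D$, and a zero row. Then
\begin{equation}\label{eq:small}
\|G\xi\|=\|D\xi\|\le C\sqrt\alpha\,\rho,\qquad\|G\zeta\|=\|D\zeta\|\le Cs .
\end{equation}

{\bf The mixtures.}
For a small universal $c_2$, let
\[
0\le\theta\le\theta_0:=c_2\min\Big\{\sqrt\alpha,\ \frac{\epsilon'}{\sqrt\alpha\,\rho s}\Big\},\qquad H_\theta=H+\theta(\xi\zeta^T+\zeta\xi^T).
\]
The eigenvalues of $H$ are $1/10$ apart, and $(\xi\zeta^T+\zeta\xi^T)e_1=\zeta$. By first-order perturbation theory, $H_\theta$ has eigenvalues $\lambda_i=H_{ii}+O(\theta)$ and orthonormal eigenvectors $u_i=e_i+O(\theta)$, with
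\begin{equation}\label{eq:u1}
u_1=e_1+10\,\theta\,\big(0,1,-\tfrac32,1,-\tfrac14\big)+O(\theta^2).
\end{equation}
As in Gauss quadrature \cite{GW}, we read a mixture off these eigenvectors:
\[
\alpha_i(\theta)=\inr{q}{u_i}^2,\qquad\mu_i(\theta)=\frac{Gu_i}{\inr{q}{u_i}},\qquad v=\Delta e_1+\sqrt{1-\Delta^2}\,e_8 .
\]
The weights sum to $\|q\|^2=1$. Since $Hq=H_\theta q$, the first coordinate of $\mu_i(\theta)$ is $\lambda_i$, so $t_i=\Delta\lambda_i$. The moments are therefore
\[
m=Gq,\qquad A=GG^T,\qquad B=\Delta\,GH_\theta G^T .
\]
Only $B$ depends on $\theta$. By \eqref{eq:small}, it changes by at most $C\Delta\theta_0\sqrt\alpha\rho s\le\epsilon$ between $\theta=0$ and $\theta=\theta_0$.

{\bf The constraints.}
We have $\inr{q}{u_i}=q_i+O(\theta)$, so the weights are positive and $\alpha/2\le\alpha_1(\theta)\le2\alpha$. Also $\|\mu_i(0)\|\le3/4$ and $\mu_i(\theta)=\mu_i(0)+O(\theta/\sqrt\alpha)$, so the vectors lie in the unit ball. The gap is at least $\Delta/20$. Since $G^TG\succeq D^2\succeq\sigma I$, the five vectors are linearly independent and $\sigma_5(A)\ge\sigma$.

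Let $w\in\R^8$ have $D^{-1}u_1$ in coordinates $3,\dots,7$ and zeros elsewhere. Then $\inr{w}{\mu_i(\theta)}$ equals $\alpha_1(\theta)^{-1/2}$ for $i=1$, and $0$ otherwise. Because $\epsilon'\le s^2$,
\[
\|w\|\le\frac1{\sqrt\alpha\rho}+\frac{C\theta_0}s\le\frac C{\sqrt\alpha\rho}.
\]
So $\mu_1(\theta)$ has distance at least $c\rho$ from the span of the other vectors.

{\bf The targets.}
By \eqref{eq:u1},
\[
\inr{q}{u_1}=\sqrt\alpha+\tfrac52\sqrt\beta\,\theta+O(\theta^2),\qquad\inr{b}{u_1}=\tfrac{15}4\sqrt\beta\,\theta+O(\theta^2).
\]
Between $\theta=0$ and $\theta=\theta_0$, the second coordinate of $\mu_1$ thus changes by at least $c\theta_0/\sqrt\alpha$, and $\alpha_1$ by at least $c\sqrt\alpha\,\theta_0$. If $\epsilon'=\epsilon/\Delta$, then $\theta_0/\sqrt\alpha=c_2\min\{1,\cE\}$. Otherwise $\epsilon'/(\alpha\rho s)=\rho/s\ge1$, and $\theta_0/\sqrt\alpha=c_2$. This proves (a). \qed

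\subsection{The Whole Tensor: Parts (b)--(d)}\label{app:lowerT}

Here $v=e_1$. For $j=1,\dots,4$, let $r_j=-(j-1)/10$, and let $l_j$ be the cubic Lagrange basis polynomials for these nodes. For $t\in[1/10,1/5]$ put $\beta_j=1/4-\alpha l_j(t)$, which lies in $[1/8,3/8]$ because $\alpha$ is small. Let $\Pi_t$ be the mixture on $\R\times\R\times\R^4$ with components
\[
(t,\rho,0)\ \text{ of weight }\alpha,\qquad\Big(r_j,\ -\frac{\alpha\rho\,l_j(t)}{\beta_j},\ \frac{\rho\,e_j}{4\beta_j}\Big)\ \text{ of weight }\beta_j\quad(j=1,\dots,4).
\]
The weights sum to one, since $\sum_jl_j=1$. The vectors lie in the unit ball, and the gap is at least $1/10$. Call the last five coordinates \emph{small}.

Form the $5\times5$ matrix whose columns are the small coordinates of the components, multiplied by the square roots of their weights. It equals
\[
\diag\Big(\sqrt\alpha\rho,\frac{\rho}{4\sqrt{\beta_1}},\dots,\frac{\rho}{4\sqrt{\beta_4}}\Big)(I+N),\qquad\|N\|=O(\sqrt\alpha).
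\]
Hence the components are linearly independent and $\sigma_5(A)\ge c\alpha\rho^2$. By \eqref{eq:sigma}, the target has distance at least $c\rho$ from the span of the others.

Next consider the average under $\Pi_t$ of a monomial of degree at most three. For every polynomial $p$ of degree at most three, $p(t)=\sum_jl_j(t)p(r_j)$. Taking $p$ to be the factor in the first coordinate, we find:
\begin{itemize}
\item With no small factor, the average is $\alpha p(t)+\sum_j\beta_jp(r_j)=\frac14\sum_jp(r_j)$.
\item With one small factor, it is either $\alpha\rho\big(p(t)-\sum_jl_j(t)p(r_j)\big)=0$ or $\rho\,p(r_j)/4$.
\item With $e\in\{2,3\}$ small factors, the target contributes $\alpha\rho^ep(t)$ or $0$. Component $j$ contributes $\rho^eF(\alpha l_j(t))$, where $F$ is one of finitely many fixed rational functions, smooth on $[-1/8,1/8]$. The derivative in $t$ is $O(\alpha\rho^2)$.
\end{itemize}
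The dimension is fixed, so in Frobenius norm
\begin{equation}\label{eq:close}
\text{the first three moments of $\Pi_t$ and $\Pi_{t'}$ differ by at most }C\alpha\rho^2|t-t'| .
\end{equation}
Setting $\rho=0$ in this construction gives different targets with identical moments, as claimed in Section~\ref{sec:models}.

{\bf Part (b).} Apply \eqref{eq:close} with $|t-t'|=c\min\{1,\epsilon/(\alpha\rho^2)\}$.

{\bf Part (c).} Combine a copy of $\Pi_t$ and a copy of $\Pi_{t'}$, with all weights halved. The copies share the first coordinate and use disjoint blocks of small coordinates. A twelfth coordinate equals $1/4$ on the first copy and $-1/4$ on the second. The matrix of small coordinates is block diagonal, so $\sigma_{10}(A)\ge c\alpha\rho^2$, and \eqref{eq:sigma} again gives the distance constraint.

Compare $(t,t')=(\frac1{10}+\Delta,\frac1{10})$ with $(t,t')=(\frac1{10},\frac1{10}+\Delta)$. Both mixtures have gap $\Delta$. By \eqref{eq:close}, their moments differ by at most $C\alpha\rho^2\Delta$. Their targets belong to different copies, and so are at least $1/2$ apart.

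{\bf Part (d).} For $p\in[\alpha,2\alpha]$, give weights $p$ and $1-p$ to
\[
\mu_1=\Big(\rho\sqrt{\alpha(1-p)/p},\ \tfrac12\Big),\qquad\mu_2=\Big(-\rho\sqrt{\alpha p/(1-p)},\ \tfrac12\Big).
\]
Then $m=(0,1/2)$ and $A=\diag(\alpha\rho^2,1/4)$. The gap is at least $\rho/\sqrt2\ge\Delta/\sqrt2$, and the distance is at least $\rho/\sqrt2$ by \eqref{eq:sigma}. The only entry of $T$ that depends on $p$ is
\[
T_{111}=\alpha^{3/2}\rho^3\frac{1-2p}{\sqrt{p(1-p)}},
\]
and its derivative is $O(\rho^3)$. Take two values of $p$ at distance $c\min\{\alpha,\epsilon/\rho^3\}$. \qed

\section{Sample Complexity Analysis}\label{app:samples}

\subsection{Gaussian Mixtures and Mixed Regression}

We use the following inequality \cite[Theorem I]{Tropp}. Let $W=\sum_{j=1}^nW_j$ be a sum of independent centered random matrices with at most $d$ rows and columns, and let $\nu=\max\{\|\E WW^T\|,\|\E W^TW\|\}$. Then
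\begin{equation}\label{eq:tropp}
(\E\|W\|^2)^{1/2}\le C\sqrt{\nu\log(2d)}+C\log(2d)\,\big(\E\max_j\|W_j\|^2\big)^{1/2}.
\end{equation}

Fix a unit vector $u$. In both models, each statistic of Section~\ref{sec:models} is a sum of at most four terms $U$ of the forms $wX$, $wI$, $wXX^T$, $wXu^T$ or $wuX^T$. The scalar $w$ satisfies $\|w\|_{L^q}\le C_\tau q^2$ for $q\ge2$. Moreover $\|\inr{X}{u'}\|_{L^q}\le C_\tau\sqrt q$ for every unit $u'$, so $\|X\|$ has $L^q$ norm at most $C_\tau\sqrt{qd}$. H\"older's inequality gives
\[
\|\E UU^T\|,\ \|\E U^TU\|\le C_\tau d,\qquad(\E\|U\|^q)^{1/q}\le C_\tau q^3d .
\]
For instance, when $U=wXX^T$ the first quantity is $\sup_{\|u'\|=1}\E[w^2\|X\|^2\inr{X}{u'}^2]$.

Take $W_j=U_j-\E U$. The choice $q=2\log n$ shows that $(\E\max_j\|W_j\|^2)^{1/2}\le C_\tau d\log^3n$. By \eqref{eq:tropp}, for $n\ge\max\{d,3\}$ the sample average of $U$ has root mean square error at most
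\[
C_\tau\Big(\sqrt{\frac{d\log n}n}+\frac{d\log^4n}n\Big)\le C_\tau\sqrt{\frac dn}\,\log^4n .
\]
Apply Markov's inequality to $\hat m$, $\hat A$ and the two slices $u=v$ and $u=u_*$. This gives the stated $\epsilon_n$.

\subsection{Latent Dirichlet Allocation}

The tensor $X_1\otimes\dots\otimes X_r$ has Frobenius norm one, so its sample average has mean square Frobenius error at most $1/n$. Symmetrization fixes $P_r$ and does not increase this error. All the $P_r$ and their estimates have norm at most one. The errors in $m$, $A$ and $T$ are therefore at most $C(1+\alpha_0)^2$ times the largest error in $P_1,P_2,P_3$. Markov's inequality gives the stated $\epsilon_n$.

\subsection{Proof of Corollary~\ref{cor:free}}

Use the setting \eqref{eq:features} with $\phi_i=k^{-1/2}(1,t_i,\dots,t_i^{k-1})$. The polynomial $\prod_{i\ge2}(t-t_i)$ has degree at most $k-1$. Its coefficient vector has norm at most $2^{k-1}$, is orthogonal to $\phi_i$ for $i\ge2$, and has inner product at least $k^{-1/2}\Delta^{k-1}$ with $\phi_1$. Hence, for these vectors,
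\[
\rho\ge k^{-1/2}(\Delta/2)^{k-1}.
\]

Let $M_r=\sum_i\alpha_it_i^r$ and $V_r=\sum_i\alpha_it_i^r\mu_i$. Indexing coordinates by $0\le j,j'<k$,
\[
A_{jj'}=M_{j+j'}/k,\qquad B_{jj'}=M_{j+j'+1}/k,\qquad T(e_j,e_{j'})=V_{j+j'}/k .
\]
Let $h_r$ be the scaled Hermite polynomial of degree $r$ whose expectation under $\mathcal N(t,\tau^2)$ is $t^r$ for every $t$. Put $s=\inr{X}{v}$. Given the component, $s$ and $X-sv$ are independent, so
\[
\E\,h_r(s)=M_r,\qquad\E\big[h_{r+1}(s)v+h_r(s)(X-sv)\big]=V_r .
\]
For $r\le2k-1$ these statistics have mean square norm at most $C_{k,\tau}d$. By Markov's inequality, with probability at least $0.99$ their sample averages give symmetric $\hat A,\hat B,\hat T$ with Frobenius errors at most $\epsilon=C_{k,\tau}\sqrt{d/n}$.

The assumed sample size ensures $\kappa\le2^{-13}$. Run Algorithm~\ref{alg:two} on these estimates, with $y,f_j\in\R^k$ and $x_j\in\R^d$, omitting $\hat\alpha_1$. The claim is then \eqref{eq:final}. \qed

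\end{document}
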